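# The Jacobian factor in posterior stability for improved MeanFlow is sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling with a learned prior transport is reliable only if a small training loss implies an accurate transport. For improved MeanFlow (iMF), Luu, Hartmann and Wang prove such an implication. Their bound contains the term $B\sqrt{\delta/\lambda}$, where $\delta$ is the joint marginal risk, $\lambda$ is the weight of the auxiliary-velocity loss, and $B$ bounds the Jacobian of the learned field. We show that this term is optimal, including its constant. In dimension $d\ge2$, for every regular prior with exact transport $S$ and every $C^1$-bounded perturbation $T$ of $S$, the least risk of a model that generates with $T$ is asymptotic to $\lambda\|T-S\|^2/B^2$. For training at a fixed destination time, we prove an identity valid for every $B$ and every prior with finite second moment: the lower semicontinuous envelope of the iMF risk is $\lambda/(\lambda+B^2)$ times the original marginal MeanFlow risk. Finally, we determine how much exact self-consistency helps. Among exact flow maps, shifting a Gaussian prior by a small amount $a$ requires velocity risk asymptotic to $a^2/(\sqrt2\log(1+\sqrt2)B)$ for $d=1$, to $2a^2/B^2$ for $d=2$, and to $a^2/B^2$ for $d\ge3$. Consequently, posterior error of order $B^{1/2}\delta^{1/4}$ is attained in every dimension $d\ge2$.

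## 1 Introduction

Let $\pi_0$ be a prior on $\mathbb R^d$ that is known through samples, and let $\ell_y\ge0$ be a likelihood or weight. Source-space methods approximate the posterior $\pi^y\propto\ell_y\pi_0$ by learning a map $S_\theta$ that pushes $\gamma=\mathcal N(0,I)$ close to $\pi_0$. They then sample from

$$
\nu_\theta^y(dz)\propto\ell_y(S_\theta(z))\,\gamma(dz),\qquad \pi_\theta^y:=(S_\theta)_\#\nu_\theta^y .
$$

An error in $S_\theta$ changes the target of the sampler, so it cannot be removed by running the chain longer.

Luu, Hartmann and Wang (2026) control this error when $S_\theta$ is a few-step iMF map (Geng et al., 2026). The iMF training loss differs from its marginal risk by a constant. The original MeanFlow loss (Geng et al., 2025) lacks this property. iMF gains it by multiplying the network's Jacobian by a learned velocity instead of a noisy one. Errors in that velocity are then amplified by the Jacobian, and a Jacobian bound $B$ enters the guarantee. The authors leave open how small the approximation error can be made while such regularity constants are controlled.

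The factor $B$ comes from a Cauchy–Schwarz inequality, and one might expect it to be wasteful. Equality requires a Jacobian of maximal size on most of space-time, aligned with the velocity error. This seems unlikely when the prior is Gaussian and the implemented map is a translation. It seems even less likely when the model is an exact flow of diffeomorphisms. We show that the dependence on $B$ is necessary even in these cases, with one exception: exact flows on the line satisfy a better bound.

**Contributions.** We compute the least risk at which a prescribed wrong map can be implemented under a Jacobian bound. For the joint iMF objective, this shows that the Jacobian term of Luu et al. is asymptotically attained for every regular prior when $d\ge2$ (Theorem 3.2). Their few-step constant is optimal for every schedule (Corollary 3.3). For a fixed destination, we identify the relaxed objective and the model-class approximation error at every finite $B$ (Theorem 3.4). For exactly self-consistent models, we obtain sharp constants that separate $d=1$, $d=2$ and $d\ge3$ (Theorem 3.6), and we deduce a matching posterior lower bound (Corollary 3.8).

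### Other related work

**Error bounds for flows and flow maps.** Benton et al. (2024) and Boffi et al. (2025) give bounds that are exponential in the Lipschitz constant of the learned velocity. That constant is unrestricted here, as it is in the theorem of Luu et al. The characteristic estimate (2) below goes back to Boffi et al. (2024). Lu and Wang (2026) study the Jacobian's amplification of velocity bias and noise in MeanFlow gradients.

**Counterexamples.** Li et al. (2024) show that a uniformly accurate score need not give total-variation accuracy for an ODE sampler. Zhou (2026) shows that small mean-square errors need not give Wasserstein convergence. Wang, Wang and Zhu (2026, Proposition 6.3) show that a MeanFlow residual averaged over destinations can miss an error at one destination. That obstruction corresponds to the first term of (3) below. We study the second term, which persists when the destination is fixed.

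**Oscillation and compression.** Theorems 3.2 and 3.4 use lamination, a standard tool in the relaxation of variational problems (Dacorogna, 2008). Theorem 3.6 is a quantitative relative of the vanishing of the $L^2$ geodesic distance on diffeomorphism groups (Michor and Mumford, 2005). The compression wave in Lemma A.3 is their idea, and squeezing strips before moving them appears in Jerrard and Maor (2019). Under a Jacobian bound, the difficulty is to move a thin strip without creating a steep shear beside it, and Lemma A.2 resolves this. To our knowledge, the resulting rates and the matching lower bounds are new.

## 2 Background

### 2.1 Flow matching and improved MeanFlow

Throughout, $\pi_0$ has a finite second moment. For independent $X\sim\pi_0$ and $Z\sim\gamma$, put

$$
W_t=(1-t)X+tZ,\qquad p_t=\operatorname{Law}(W_t),\qquad v(w,t)=\mathbb E[Z-X\mid W_t=w].
$$

On $\Omega=\mathbb R^d\times(0,1)$, the probability measure $m=p_t(dw)\,dt$ has a smooth positive density, and $v$ is smooth and belongs to $L^2(m)$. Matrices carry the operator norm, and $\mathbf e_i$ are the coordinate vectors.

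A *model* $\theta$ consists of an average velocity $u_\theta(w,r,t)\in C^1(\mathbb R^d\times[0,1]^2)$ and a continuous auxiliary head $v_\theta$ on $\Omega$. Define

$$
U_\theta=(t-r)u_\theta,\qquad J_\theta=\partial_wU_\theta,\qquad e_\theta=v_\theta-v .
$$

The marginal MeanFlow and iMF residuals are, respectively,

$$
q_\theta=\partial_tU_\theta+J_\theta v-v,\qquad \bar q_\theta=q_\theta+J_\theta e_\theta .
$$

For a fixed $\lambda>0$, the joint marginal risk is

$$
\mathcal R(\theta)=\int_0^1\|\bar q_\theta(\cdot,r,\cdot)\|_{L^2(m)}^2\,dr+\lambda\mathcal R_{\rm FM}(\theta),
\qquad \mathcal R_{\rm FM}(\theta)=\|e_\theta\|_{L^2(m)}^2. \tag{1}
$$

It equals the population training loss minus a constant independent of $\theta$.

A schedule $0=t_0<\dots<t_K=1$ gives step maps $F_k(w)=w-U_\theta(w,t_{k-1},t_k)$ and the generator $S_\theta=F_1\circ\dots\circ F_K$. Unless a schedule is specified, $K=1$.

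### 2.2 The known stability bounds

Suppose that $v$ has a flow $\varphi_{r,t}$ carrying $p_t$ to $p_r$, and set $S=\varphi_{0,1}$. Along its trajectories, $w-U_\theta(w,0,t)$ has derivative $-q_\theta$. Hence, for $K=1$,

$$
\|S_\theta-S\|_{L^2(\gamma)}\le\|q_\theta(\cdot,0,\cdot)\|_{L^2(m)}. \tag{2}
$$

Let $G_\theta(r)=\int_r^1\|\bar q_\theta(\cdot,r,t)\|_{L^2(p_t)}^2dt$ and $h_k=t_k-t_{k-1}$.

**Theorem 2.1** (Luu et al., 2026, Theorem 3.7 and Remark 3.6). *Suppose that $\|J_\theta\|\le B$, that $G_\theta$ is $L_G$-Lipschitz, and that $F_k$ is $L_k$-Lipschitz. Put $\Lambda_k=\prod_{j<k}L_j$, $A_K=\sum_k\Lambda_k\sqrt{h_k}$ and $B_K=(\sum_k\Lambda_k^2h_k)^{1/2}$. If $\delta=\mathcal R(\theta)\le L_G/2$, then*

$$
\|S_\theta-S\|_{L^2(\gamma)}\le A_K(2L_G\delta)^{1/4}+B\,B_K\sqrt{\delta/\lambda}. \tag{3}
$$

Their Theorem 3.9 transfers this estimate to the posterior. Let the weight be bounded and Lipschitz with positive prior integral. If $\|S_\theta-S\|_{L^2(\gamma)}$ is sufficiently small, then

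$$
W_2(\pi_\theta^y,\pi^y)\le C\,(1+\operatorname{Lip}S_\theta)\,\|S_\theta-S\|_{L^2(\gamma)}^{1/2}. \tag{4}
$$

The smallness threshold and $C$ depend only on the weight, the prior and $d$.

## 3 Limits of posterior stability via improved MeanFlow

### 3.1 The least risk of a wrong transport

**Assumption 3.1** (Regular prior). The field $v$ extends to a $C^1$ function on $\mathbb R^d\times[0,1]$ with bounded spatial derivative.

This assumption provides the flow used in Section 2.2. It holds for any compactly supported law convolved with a nondegenerate Gaussian (Wang, Wang and Zhu, 2026, Proposition 6.9). We call $T$ an *admissible map* if $D=T-S$ is nonzero and $C^1$, with $D$ and $\partial D$ bounded.

**Theorem 3.2.** *Let $d\ge2$, let Assumption 3.1 hold, and let $T$ be admissible. Fix $L_G\ge21\|D\|_\infty^2$. Let $\delta_*(B)$ be the infimum of $\mathcal R(\theta)$ over models such that $S_\theta=T$, $\|J_\theta\|\le B$ everywhere, and $G_\theta$ is $L_G$-Lipschitz. Then*

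$$
\lim_{B\to\infty}B^2\,\delta_*(B)=\lambda\,\|T-S\|_{L^2(\gamma)}^2 .
$$

*The limit is unchanged if we also require $\|v_\theta-v\|_\infty\le2\|D\|_\infty/B$.*

The proof is in Appendix A.1. Along these models the risk tends to zero, while the implemented map and every posterior it defines stay fixed. The auxiliary head is uniformly accurate. By Grönwall's inequality for $v$, integrating the head recovers $S$ with uniform error $O(1/B)$. The failure therefore occurs in passing from an accurate velocity to a one-step map.

**Corollary 3.3.** *Let $d\ge2$ and $\pi_0=\gamma$. For every schedule and all $a,\eta>0$, there are models, indexed by large $B$, that satisfy the hypotheses of Theorem 2.1 with fixed $L_G$ and $L_k$, and for which*

$$
S_\theta(z)=S(z)+a\mathbf e_1,\qquad \limsup_{B\to\infty}\big[\text{right side of (3)}\big]\le(1+\eta)\,a .
$$

*Each step map is the exact step map followed by a translation.*

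Thus the coefficient $B_K/\sqrt\lambda$ in (3) cannot be lowered for any schedule.

### 3.2 The relaxed objective at a fixed destination

Training only at $r=0$ removes the need for $L_G$. In that setting we can describe the effect of a finite Jacobian bound exactly. Let

$$
\mathcal U_B=\{u\in C^1(\mathbb R^d\times[0,1]):\ t\|\partial_wu\|\le B\}.
$$

For $u\in\mathcal U_B$, define $J$ and $q$ as above with $r=0$, and put

$$
\mathcal R^0(u)=\inf_{e\in C(\Omega)}\Big\{\|q+Je\|_{L^2(m)}^2+\lambda\|e\|_{L^2(m)}^2\Big\},
\qquad \mathcal R^0_{\rm MF}(u)=\|q\|_{L^2(m)}^2 .
$$

The first quantity is the joint iMF risk with the best head. The second is the marginal risk of the original MeanFlow.

**Theorem 3.4.** *For every $d\ge1$, every prior with finite second moment, every $B>0$ and every $u\in\mathcal U_B$,*

$$
\inf\Big\{\liminf_n\mathcal R^0(u_n):\ u_n\in\mathcal U_B,\ u_n\to u\text{ locally uniformly}\Big\}
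=\frac{\lambda}{\lambda+B^2}\,\mathcal R^0_{\rm MF}(u). \tag{5}
$$

*If $t\|\partial_wu\|<B$ everywhere, the infimum is attained by a sequence with the same one-step map as $u$. Moreover:*

1. *The approximation error of the class satisfies*
$$\inf_{\mathcal U_B}\mathcal R^0=\frac{\lambda}{\lambda+B^2}\inf_{\mathcal U_B}\mathcal R^0_{\rm MF}.$$
2. *Under Assumption 3.1, for each admissible $T$ and all sufficiently large $B$, the infimum of $\mathcal R^0$ over fields in $\mathcal U_B$ with one-step map $T$ is exactly $\lambda\|T-S\|_{L^2(\gamma)}^2/(\lambda+B^2)$.*

The proof is in Appendix A.2.

**Remark 3.5.** Take $u=0$, so that $q=-v$. For any prior, a model that returns its input noise unchanged can have risk arbitrarily close to $\lambda\|v\|_{L^2(m)}^2/(\lambda+B^2)$. An approximation error of order $B^{-2}$ is therefore available without improving the generator at all. For these classes, an approximation rate must be $o(B^{-2})$ to certify convergence.

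### 3.3 Exactly self-consistent models

One might try to exclude these examples by enforcing consistency more strictly. Call a model *self-consistent* if $v_\theta\in C^1(\mathbb R^d\times[0,1])$ has bounded spatial derivative and $u_\theta$ is its exact average velocity. For such a model, all schedules give the same generator, and $v_\theta(w,t)=u_\theta(w,t,t)$. The Eulerian, Lagrangian and semigroup penalties of Boffi et al. (2025) all vanish.

Self-consistency gives $\bar q_\theta=e_\theta$ and $q_\theta=(I-J_\theta)e_\theta$. If $\|J_\theta(w,0,t)\|\le B$ for all $w,t$, then (1) and (2) yield

$$
\mathcal R=(1+\lambda)\mathcal R_{\rm FM},\qquad \|S_\theta-S\|_{L^2(\gamma)}\le(B+1)\sqrt{\mathcal R_{\rm FM}}. \tag{6}
$$

Let $\mathcal F_B$ be the class of self-consistent models satisfying this Jacobian bound at $r=0$. For $\pi_0=\gamma$, the exact transport is the identity. Define

$$
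E_d(a,B)=\inf\{\mathcal R_{\rm FM}(\theta):\ \theta\in\mathcal F_B,\ S_\theta(z)=z+a\mathbf e_1\}.
$$

**Theorem 3.6.** *Let $\pi_0=\gamma$. As $B\to\infty$ and $a\downarrow0$, at arbitrary relative rates,*

$$
E_d(a,B)=(1+o(1))\,a^2\times
\begin{cases}
\dfrac{1}{\sqrt2\,\log(1+\sqrt2)\,B}, & d=1,\\[2mm]
2/B^2, & d=2,\\[1mm]
1/B^2, & d\ge3.
\end{cases}
$$

*The upper bounds hold as $B\to\infty$ uniformly over all $a>0$. So does the lower bound for $d\ge3$.*

The proof is in Appendices A.3 and A.4. Two costs explain the three cases. First, the map must change throughout most of space, which costs $a^2/B^2$. Second, particles must actually travel a distance $a$. They can do so cheaply inside a small region, but the Jacobian bound limits volume compression to about $B^d$. This second cost is therefore of order $a^2/B^d$. It dominates for $d=1$ and is negligible for $d\ge3$. For $d=2$ the two costs are equal and are paid on essentially disjoint sets.

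The improvement on the line holds for all regular priors and all generators.

**Proposition 3.7.** *Let $d=1$, let Assumption 3.1 hold, and let $\theta\in\mathcal F_B$. The distribution functions $P_\theta$ of $(S_\theta)_\#\gamma$ and $P_0$ of $\pi_0$ satisfy*

$$
\int_{\mathbb R}|P_\theta-P_0|^2\,dx\le(B+1)\,\sup_t\|p_t\|_\infty\,\mathcal R_{\rm FM}(\theta).
$$

In higher dimensions, both the factor $B$ in (6) and the square root in (4) are attained by the same models.

**Corollary 3.8.** *Let $d\ge2$, $\pi_0=\gamma$ and $\ell_y(x)=\min\{1,(|x_1|-1)_+\}$. There is an absolute constant $B_*$ with the following property. For all $B\ge B_*$ and $\delta>0$, some $\theta\in\mathcal F_B$ has $\mathcal R(\theta)\le\delta$, $\operatorname{Lip}S_\theta=1$, and*

$$
W_2^2(\pi_\theta^y,\pi^y)\ge2\tanh\!\left(B\sqrt{\frac{\delta}{3(1+\lambda)}}\right).
$$

Both statements are proved in Appendix A.5. Together with (4) and (6), the corollary determines the worst posterior error over models in $\mathcal F_B$ with risk at most $\delta$ and a 1-Lipschitz generator. It is of order $B^{1/2}\delta^{1/4}$ whenever $B\sqrt\delta$ is small.

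## 4 Conclusion

The iMF risk certifies a transport only when it is small compared with $B^{-2}$. For $d\ge2$, this threshold is not improved by requiring a uniformly accurate head, a smooth implemented map, or exact self-consistency.

Our results concern objective values over $C^1$ fields. They do not assert that a particular architecture or optimizer finds these examples. Two cases remain open: the exact constant in Theorem 3.2 for $d=1$, and the analogue of Theorem 3.6 with the Jacobian bound imposed at every destination.

## A Proofs and clarifications

We repeatedly use the fact that a bounded periodic function of $x/\varepsilon$ converges weakly-$*$ to its mean as $\varepsilon\to0$.

### A.1 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma A.1.** *Let $d\ge2$ and fix a schedule. Let $u^\circ$ be a $C^1$ average velocity whose Jacobian $J^\circ$ and derivative $\partial_rJ^\circ$ are continuous and bounded by $B_0$. Suppose that its MeanFlow residual is $-\Delta(w,t)$, independent of $r$, and that $0<H:=\|\Delta\|_\infty<\infty$. Then for all large $B$ there is a model with the same step maps as $u^\circ$ such that*

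$$
\|J_\theta\|\le B,\quad \|e_\theta\|_\infty\le\frac{2H}{B},\quad \operatorname{Lip}G_\theta\le21H^2,\quad
\mathcal R(\theta)\le(\lambda+o(1))\frac{\|\Delta\|_{L^2(m)}^2}{B^2}.
$$

*Proof.* **Construction.** Set $M=\sqrt B$ and $B'=B-(M+1)B_0-1$. Take $B$ large enough that $B'\ge\max\{10B_0,\,H,\,B/\sqrt2\}$, and fix $0<\eta<\min\{1,H/10\}$.

Choose finitely many disjoint closed cubes $Q\subset\Omega$ that avoid the schedule times. Choose a smooth cutoff $0\le\chi\le1$, supported in their interiors, with $m(\chi=1)\ge1-\eta$. A subscript $Q$ denotes evaluation at the centre of $Q$. By uniform continuity, the cubes can be taken so small that

$$
|\Delta-\Delta_Q|\le\eta,\qquad \|J^\circ-J_Q^\circ(r)\|\le\eta,\qquad B|v-v_Q|\le\eta
$$

on each $Q$, for all $r$.

Let $\psi$ be smooth and periodic, with $|\psi'|\le1$ and with $|\psi'|=1$ outside a fraction $\eta$ of each period. Let $\zeta$ be smooth, even and nondecreasing on $[0,\infty)$, equal to $0$ near $0$ and to $1$ on $[\eta,\infty)$. On $Q$, write $\Delta_Q=B'c\,k$ with $|k|=1$ and $0\le c\le H/B'$. Put

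$$
x=w-tv_Q,\qquad s_1=\psi'(x_1/\varepsilon),\qquad s_2=\psi'(x_2/\varepsilon^2),
$$

and define

$$
\begin{aligned}
U_\theta&=U^\circ+\chi\,\zeta(t-r)\Big[\varepsilon B'k\,\psi(x_1/\varepsilon)-\varepsilon^2M\,J_Q^\circ(r)\mathbf e_1\,s_1\,\psi(x_2/\varepsilon^2)\Big],\\
e_\theta&=\chi c\,\big(s_1\mathbf e_1+M^{-1}s_2\mathbf e_2\big).
\end{aligned}
$$

Outside the cubes, set $U_\theta=U^\circ$ and $e_\theta=0$. The field $u_\theta$ is $C^1$ because $\zeta$ vanishes near $0$. The step maps are unchanged, and $|e_\theta|\le\sqrt2H/B'\le2H/B$.

**Jacobian and residual.** In what follows, $O(\varepsilon)$ is uniform in $(w,r,t)$ with all other parameters fixed. The $r$-derivatives of these remainders are also $O(\varepsilon)$. Differentiation gives

$$
J_\theta=J^\circ+\chi\zeta N+O(\varepsilon),\qquad N=B's_1\,k\mathbf e_1^\top-Ms_1s_2\,J_Q^\circ\mathbf e_1\mathbf e_2^\top .
$$

Thus $\|J_\theta\|\le B_0+B'+MB_0+O(\varepsilon)\le B$ for small $\varepsilon$. Since $(\partial_t+v\cdot\nabla)x=v-v_Q$,

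$$
\begin{aligned}
\bar q_\theta={}&-\Delta+\chi^2\zeta s_1^2\Delta_Q+\chi cs_1\big(J^\circ-\chi\zeta s_2^2J_Q^\circ\big)\mathbf e_1\\
&+\chi cs_2M^{-1}J^\circ\mathbf e_2+\chi\zeta N(v-v_Q)+O(\varepsilon).
\end{aligned} \tag{7}
$$

The first oscillation cancels $\Delta$. The second cancels the term $cs_1J^\circ\mathbf e_1$, which would otherwise contribute at leading order.

**Regularity across destinations.** Since $B_0c\le H/10$, equation (7) gives, for small $\varepsilon$,

$$
|\bar q_\theta|\le2H+3B_0c+\eta+O(\varepsilon)\le3H
$$

and

$$
|\partial_r\bar q_\theta|\le|\zeta'(t-r)|(H+B_0c+\eta)+3B_0c+\eta+O(\varepsilon).
$$

As $\int_r^1|\zeta'(t-r)|dt\le1$, we obtain $\int_r^1\sup_w|\partial_r\bar q_\theta|\,dt\le2H$. Hence $\operatorname{Lip}G_\theta\le(3H)^2+2(3H)(2H)=21H^2$.

**Risk.** The set where $\chi=\zeta=s_1^2=s_2^2=1$ has $m\otimes dr$ measure at least $1-5\eta-o(1)$ as $\varepsilon\to0$. On this set, (7) gives

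$$
|\bar q_\theta|\le\frac{B_0|\Delta|}{MB'}+4\eta+O(\varepsilon).
$$

Elsewhere $|\bar q_\theta|\le3H$. Also $|e_\theta|^2\le(1+M^{-2})(|\Delta|+\eta)^2/B'^2$ everywhere. Therefore

$$
\limsup_{\eta\to0}\limsup_{\varepsilon\to0}\mathcal R(\theta)\le\Big(\lambda+\frac{\lambda+B_0^2}{M^2}\Big)\frac{\|\Delta\|_{L^2(m)}^2}{B'^2}.
$$

Since $M\to\infty$ and $B'/B\to1$, the lemma follows. ∎

*Proof of Theorem 3.2.* The exact average velocity

$$
u^*(w,r,t)=\int_0^1v\big(\varphi_{r+s(t-r),t}(w),\,r+s(t-r)\big)\,ds
$$

is $C^1$ and has zero MeanFlow residual. Set

$$
\Delta(w,t)=D(\varphi_{1,t}(w)),\qquad u^\circ=u^*-\Delta. \tag{8}
$$

The one-step map of $u^\circ$ is $T$. The function $\Delta$ is constant along the true flow. Hence the residual of $u^\circ$ is $-\Delta$, and $\|\Delta\|_{L^2(m)}=\|D\|_{L^2(\gamma)}$. Moreover,

$$
J^\circ=I-\partial_w\varphi_{r,t}-(t-r)\partial_w\Delta,\qquad
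\partial_rJ^\circ=-\partial_wv(\varphi_{r,t},r)\,\partial_w\varphi_{r,t}+\partial_w\Delta
$$

are continuous and bounded by Grönwall's inequality. Lemma A.1 gives the upper bound.

In particular, $\delta_*(B)\to0$. Applying (3) to a minimizing sequence gives

$$
\|D\|_{L^2(\gamma)}\le(2L_G\delta_*)^{1/4}+B\sqrt{\delta_*/\lambda}.
$$

The first term tends to zero, which proves the lower bound. ∎

*Proof of Corollary 3.3.* For $\pi_0=\gamma$, put $\sigma_t^2=(1-t)^2+t^2$. Then $v=(\dot\sigma_t/\sigma_t)w$ and $\varphi_{r,t}(w)=(\sigma_r/\sigma_t)w$, so the exact step maps have $\Lambda_k=1/\sigma_{t_{k-1}}$.

Consider the step function equal to $a\Lambda_k/B_K^2$ on $(t_{k-1},t_k)$. Approximating it and rescaling gives a smooth function $\alpha$ with

$$
\sum_k\Lambda_k\int_{t_{k-1}}^{t_k}\alpha=a,\qquad \|\alpha\|_{L^2(0,1)}\le(1+\eta)a/B_K .
$$

Take $U^\circ=(t-r)u^*-\mathbf e_1\int_r^t\alpha$. Its residual is $-\alpha(t)\mathbf e_1$, and its $K$-step map is $z+a\mathbf e_1$. Now apply Lemma A.1. ∎

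### A.2 Proof of Theorem 3.4

**Eliminating the head.** The expression $|q+Je|^2+\lambda|e|^2$ is minimized at $e=-J^\top(\lambda I+JJ^\top)^{-1}q$, which is continuous on $\Omega$. Thus $\mathcal R^0(u)=\int h(J,q)\,dm$, where

$$
h(J,q)=\lambda\,q^\top(\lambda I+JJ^\top)^{-1}q,\qquad
\frac{\lambda|q|^2}{\lambda+\|J\|^2}\le h(J,q)\le|q|^2. \tag{9}
$$

**Lower bound.** We have

$$
\mathcal R^0_{\rm MF}(u)=\sup_{\phi\in C_c^\infty(\Omega)}\int(2q\cdot\phi-|\phi|^2)\,dm .
$$

After integration by parts, each integral is continuous under locally uniform convergence of $u$. So $\mathcal R^0_{\rm MF}$ is lower semicontinuous, and (9) gives "$\ge$" in (5). For the reverse inequality we may assume $\mathcal R^0_{\rm MF}(u)<\infty$.

**A rank-one splitting.** Let $\|J\|<B_1$ and $q\ne0$. Put $N=B_1^2I-JJ^\top\succ0$ and $k=Nq$. There are a unit vector $n$ and a real number $\alpha$ with $Jn=\alpha k$. Indeed, take $n$ proportional to $J^{-1}k$ if $J$ is invertible, and take $n\in\ker J$ otherwise.

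Let $s_-<0<s_+$ be the roots of $s^2+2\alpha s=1/(q^\top Nq)$, and set $J_\pm=J+s_\pm kn^\top$. Then

$$
B_1^2I-J_\pm J_\pm^\top=N-\frac{Nqq^\top N}{q^\top Nq}.
$$

The right side is positive semidefinite by Cauchy–Schwarz, and it annihilates $q$. Consequently,

$$
\|J_\pm\|=B_1,\qquad h(J_\pm,q)=\frac{\lambda|q|^2}{\lambda+B_1^2}. \tag{10}
$$

By convexity, every matrix on the segment $[J_-,J_+]$ has norm at most $B_1$.

**Localization.** Assume first that $\|J\|<B$ everywhere, and fix $\eta>0$. Let $\xi\in\Omega$ satisfy $q(\xi)\neq0$. Apply the splitting to $(J(\xi),q(\xi))$, choosing $B_1<B$ so that $\lambda/(\lambda+B_1^2)<\lambda/(\lambda+B^2)+\eta$.

Since $s_-<0<s_+$, there is a smooth periodic $\psi$ with $\psi'\in[s_-,s_+]$, and with $\psi'\in\{s_-,s_+\}$ outside a fraction $\eta$ of each period. Let $Q\subset\Omega$ be a closed cube centred at $\xi$. Choose a smooth cutoff $0\le\chi\le1$, supported in its interior, with $m(\chi=1)\ge(1-\eta)m(Q)$. Replace $U=tu$ by

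$$
\widetilde U=U+\varepsilon\chi\,k\,\psi\big(n\cdot(w-tv(\xi))/\varepsilon\big).
$$

Then

$$
\widetilde J=J+\chi\psi'kn^\top+O(\varepsilon),\qquad
\widetilde q=q+\chi\psi'k\;n\cdot(v-v(\xi))+O(\varepsilon).
$$

Take $Q$ small, and then $\varepsilon$ small. On $Q$, the matrix $\widetilde J$ is then arbitrarily close to the segment $[J_-,J_+]$, and $\widetilde q$ is arbitrarily close to $q(\xi)$. In particular, $\|\widetilde J\|<B$. Use (10) where $\chi=1$ and $\psi'=s_\pm$, and use (9) elsewhere. For every sufficiently small $Q$ and all sufficiently small $\varepsilon$, this gives

$$
\int_Qh(\widetilde J,\widetilde q)\,dm\le\Big(\frac{\lambda}{\lambda+B^2}+4\eta\Big)\int_Q|q|^2\,dm .
$$

By Vitali's covering theorem, finitely many disjoint such cubes carry all but $\eta$ of the finite measure $|q|^2m$. Perturb $u$ on each of them, and use $h\le|q|^2$ outside. The perturbation is uniformly as small as we wish and vanishes near $t=0$ and $t=1$. Letting $\eta\to0$ proves (5), with the one-step map unchanged.

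For general $u\in\mathcal U_B$, apply this construction to $(1-\eta)u$. Its residual $(1-\eta)q-\eta v$ converges to $q$ in $L^2(m)$, so a diagonal sequence completes the proof of (5).

**Consequences.** Statement 1 follows from (5) and (9). In statement 2, the lower bound follows from (2) and (9). For the upper bound, apply the construction to the $r=0$ slice of (8), with $B>\sup\|J^\circ\|$. ∎

### A.3 Proof of Theorem 3.6: lower bounds

Recall that $\sigma_t^2=(1-t)^2+t^2\in[1/2,1]$. For a model admitted in the definition of $E_d(a,B)$, set

$$
g_t(y)=\sigma_ty-U_\theta(\sigma_ty,0,t),\qquad b(y,t)=e_\theta(\sigma_ty,t)/\sigma_t,\qquad L=B+1 .
$$

The maps $g_t$ are orientation-preserving diffeomorphisms, with $g_0=\mathrm{id}$ and $g_1=\mathrm{id}+a\mathbf e_1$. They satisfy

$$
\partial_tg+(\partial_yg)\,b=0,\qquad \|\partial_yg\|\le L\sigma_t,\qquad
E:=\mathcal R_{\rm FM}=\iint\sigma_t^2|b|^2\,d\gamma\,dt. \tag{11}
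$$

Thus $|\partial_tg|\le L\sigma_t|b|$, and

$$
\|g_t-\mathrm{id}\|_{L^2(\gamma)}\le L\sqrt E. \tag{12}
$$

Taking $t=1$ gives $E\ge a^2/L^2$. This is the claim for $d\ge3$.

For $d\le2$, put $\varrho=\det\partial_yg\in(0,(L\sigma_t)^d]$ and $\xi_x(t)=g_t^{-1}(x)$. The path $\xi_x$ has velocity $b$ and joins $x$ to $x-a\mathbf e_1$. We also write $\gamma$ for the Gaussian density. Changing variables gives

$$
\int\varrho\,|b|^2\,d\gamma=\int|\dot\xi_x|^2\,\gamma(\xi_x)\,dx. \tag{13}
$$

**Dimension one.** Let $c_*=\int_0^1\sigma_t^{-1}dt=\sqrt2\log(1+\sqrt2)$. By (13) and Cauchy–Schwarz in time,

$$
E\ge\frac1L\iint\sigma_t|\dot\xi_x|^2\gamma(\xi_x)\,dt\,dx
\ge\frac1{c_*L}\int\Big(\int_{x-a}^x\sqrt\gamma\Big)^2dx
\ge\frac{a^2e^{-a^2/8}}{c_*L}.
$$

The last step uses $\int\sqrt{\gamma(x-s)\gamma(x-s')}\,dx=e^{-(s-s')^2/8}$.

**Dimension two.** We may assume $a\le1$ and $E\le2a^2/L^2$. Split $E=E_++E_-$ according to whether $\varrho>L$ or $\varrho\le L$.

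By (12), $\|g_t\|_{L^2(\gamma)}^2\le8$. By change of variables, the set $\{\varrho>L,\ |g_t|\le R\}$ has area at most $\pi R^2/L$. Taking $R^2=4\sqrt L$ gives, for every $t$,

$$
\gamma(\varrho>L)\le\frac8{R^2}+\frac{R^2}{2L}=\frac4{\sqrt L}.
$$

It follows that

$$
a\le L\iint\sigma_t|b|\,d\gamma\,dt\le L\sqrt{E_-}+2L^{3/4}\sqrt E\le L\sqrt{E_-}+3aL^{-1/4}.
$$

Hence $E_-\ge(1-o(1))a^2/L^2$.

Each path $\xi_x$ travels a length of at least $a$ inside the closed ball of radius $a$ about $x$. By (13),

$$
\iint\varrho|b|^2d\gamma\,dt\ge a^2\int_{\mathbb R^2}\frac{e^{-(|x|+a)^2/2}}{2\pi}\,dx
=a^2\Big(e^{-a^2/2}-a\int_a^\infty e^{-s^2/2}ds\Big)\ge a^2(1-2a).
$$

The left side is at most $L^2E_++2LE_-\le L^2E_++4a^2/L$. Thus $E_+\ge(1-2a-4/L)a^2/L^2$. Adding the two estimates gives the constant $2$. ∎

### A.4 Proof of Theorem 3.6: upper bounds

We first solve a periodic problem. A *shift of slope $L$* is a Lipschitz map $\Gamma:\mathbb R^d\times[0,1]\to\mathbb R^d$ with the following properties:

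- $\Gamma(y,0)=y$ and $\Gamma(y,1)=y+\mathbf e_1$.
- $\Gamma-y$ is periodic in each coordinate of $y$.
- Almost everywhere, $\partial_y\Gamma$ is upper triangular, has norm at most $L$, and has diagonal entries bounded below by a positive constant.

Its velocity is $b=-(\partial_y\Gamma)^{-1}\partial_s\Gamma$. Its *cost* $\langle|b|^2\rangle$ is the mean of $|b|^2$ over a period cell and $s\in[0,1]$. Let $c_d(L)$ be the infimum of the cost. We will prove that

$$
c_1(L)\le\frac{1+o(1)}L,\qquad c_2(L)\le\frac{2+o(1)}{L^2},\qquad c_d(L)\le\frac{1+o(1)}{L^2}\quad(d\ge3). \tag{14}
$$

The first lemma constructs a slow motion $\beta$ and a function $\tau$ that rises from $0$ to $1$ everywhere. Along the motion, however, $\tau$ changes only on a thin set.

**Lemma A.2.** *Let $\omega>1$, $M>1$ and $c>0$. There are Lipschitz, piecewise smooth functions $\beta,\tau$ on $\mathbb R\times[0,1]$ and an open set $\mathcal A\subset\mathbb R\times(0,1)$ with the following properties. The functions $\beta-y$ and $\tau$ and the set $\mathcal A$ have a common period in $y$. Writing $b=-\beta_s/\beta_y$ and $f=\tau_s+b\tau_y$, we have:*

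1. *$\beta(y,0)=\beta(y,1)=y$, $\tau(y,0)=0$ and $\tau(y,1)=1$.*
2. *Almost everywhere, $\beta_y$ lies between a positive constant and $M$, and*
$$|b|\le\omega c,\qquad|\tau_y|\le\omega/c,\qquad0\le\tau_s\le\omega,\qquad0\le f\le\omega.$$
3. *Every time slice of $\mathcal A$ has density at most $1/M$. Almost everywhere, $f=0$ off $\mathcal A$, $\tau_y=0$ on $\mathcal A$, and $\beta_y\le1$ wherever $\tau_y\ne0$.*

*Proof.* Choose $\mu\in(0,1/4)$ with $(1-2\mu)^{-2}\le\omega$. Write $[x]_p^{p'}$ for the projection of $x$ onto $[p,p']$. For $x,s\in[0,1]$, set

$$
\alpha(s)=(1-\mu)\Big[\frac{s-\mu}{1-2\mu}\Big]_0^1,\qquad
\vartheta(s)=\min\Big\{1,\frac s\mu,\frac{1-s}\mu\Big\},\qquad
\hat x=[x]_{\alpha(s)}^{\alpha(s)+\mu},
$$

$$
Y(x,s)=x+\vartheta(s)\Big(1-\frac1M\Big)\Big(\frac{\hat x-\alpha(s)}\mu-x\Big),\qquad
\Theta(x,s)=\Big[\frac{\hat x-\mu}{1-2\mu}\Big]_0^1 .
$$

Here $Y$ is the position of the particle labelled $x$. The moving window of labels $[\alpha,\alpha+\mu]$ is stretched, and the remaining labels are compressed.

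We have $Y(0,s)=0$, $Y(1,s)=1$ and $1/M\le Y_x\le1/\mu$. Extend $Y-x$ oddly and $\Theta$ evenly, both with period $2$. With $\ell=c\mu/(1-1/M)$, define

$$
\beta(\ell Y(x,s),s)=\ell x,\qquad \tau(\ell Y(x,s),s)=\Theta(x,s).
$$

Then

$$
\beta_y=1/Y_x,\qquad b=\ell Y_s,\qquad f=\Theta_s,\qquad \tau_y=\Theta_x/(\ell Y_x).
$$

Reflection only reverses the signs of $b$ and $\tau_y$, so it suffices to consider $x\in[0,1]$. Note that $0\le\dot\alpha\le(1-2\mu)^{-1}$. There are three cases.

- For $s\le\mu$ we have $\Theta=0$, and for $s\ge1-\mu$ we have $\Theta=1$. In both phases $|b|\le c$. Also $Y=x$ at $s=0,1$.
- For $\mu<s<1-\mu$ and $x$ outside the window, we have $Y_x=1/M$, $b=\tau_y=0$, and $\tau_s=f\in[0,\omega]$. Let $\mathcal A$ be the interior of the image of this region, extended by reflection and periodicity. Its slices have density at most $(1-\mu)/M$.
- For $\mu<s<1-\mu$ and $x$ inside the window, we have $f=0$, $b=-c\dot\alpha$, $Y_x\ge1$ and $\ell Y_x\ge c$. Hence $0\le\tau_y\le1/((1-2\mu)c)$, and $\tau_s=-b\tau_y\in[0,\omega]$.

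These cases give all the assertions. ∎

The second lemma converts such a function into a displacement along $\mathbf e_1$. Write $y'=(y_2,\dots,y_d)$.

**Lemma A.3.** *Let $\Gamma'(y',s)$ satisfy the conditions for a shift in $d-1$ variables, except that it is the identity at both endpoints. Let $b'$ be its velocity. Let $\tau(y',s)$ be Lipschitz with the same periods, with $\tau(\cdot,0)=0$ and $\tau(\cdot,1)=1$. Suppose that $f=\tau_s+b'\cdot\nabla\tau$ is nonnegative and that $\|f\|_\infty<\kappa$. Suppose also that $f$ vanishes almost everywhere outside an open periodic set $\mathcal A\subset\mathbb R^{d-1}\times(0,1)$ of mean density $|\mathcal A|$.*

*Then, for all $M>1$ and $\eta>0$, there is a shift $(\Gamma_1,\Gamma')$ of cost at most*

$$
\langle|b'|^2\rangle+\kappa^2|\mathcal A|/M+\eta,
$$

*with $\partial_1\Gamma_1\le M$, with $\partial_1\Gamma_1=1$ off $\mathcal A$, and with $|\nabla_{y'}\Gamma_1-\nabla\tau|\le\eta$.*

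*Proof.* Choose a smooth periodic $\tilde f$, supported in $\mathcal A$, with $0\le\tilde f\le\|f\|_\infty$ and close to $f$ in mean square. Let $P$ be periodic and piecewise linear, with slope $(M-1)/\kappa$ on a fraction $1/M$ of its period and slope $-1/\kappa$ elsewhere. Put

$$
\Gamma_1=y_1+\tau+\varepsilon\tilde f\,P\big((y_1+\kappa s)/\varepsilon\big).
$$

The endpoint conditions hold, and

$$
\partial_1\Gamma_1=1+\tilde fP'\in[1-\|f\|_\infty/\kappa,\ M],\qquad \nabla_{y'}\Gamma_1=\nabla\tau+O(\varepsilon).
$$

The new velocity component is

$$
b_1=-\frac{f+\kappa\tilde fP'}{1+\tilde fP'}+O(\varepsilon).
$$

Where $P'=-1/\kappa$, the numerator is $f-\tilde f$, so the contribution to the cost is arbitrarily small. Where $P'=(M-1)/\kappa$, the quotient lies in $[0,\kappa]$ and vanishes off $\mathcal A$. This contributes at most $\kappa^2|\mathcal A|/M+O(\varepsilon)$. Choose $\tilde f$ first and then $\varepsilon$. ∎

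**Proof of (14).** Fix $\omega>1$ and let $N$ be large. We take $\eta=N^{-3}$ in Lemma A.3.

*Dimension one.* Take $\tau=s$, $\mathcal A=(0,1)$, $\kappa=\omega$ and $M=N$. The slope is at most $N$, and the cost is at most $\omega^2/N+\eta$.

*Dimension two.* Apply Lemma A.2 in $y_2$ with $M=N$ and $c=1/N$. Then apply Lemma A.3 with $\Gamma'=\beta$, $M=N$ and $\kappa=\omega^2$. The cost is at most $(\omega^2+\omega^4)/N^2+\eta$.

Up to an error $\eta$, the Jacobian has one of two forms. Where $\tau_y=0$, it is diagonal with entries at most $N$. Elsewhere, its diagonal entries are at most $1$ and its off-diagonal entry is at most $\omega N$ in absolute value. The slope is therefore at most $\omega N+2$.

*Dimension three.* Let $M=N^{3/4}$. Apply Lemma A.2 twice with this $M$. The choice $c=1/N$ gives $(\beta,\tau,b,f,\mathcal A)$, and the choice $c=N^{-7/8}$ gives $(\hat\beta,\hat\tau,\hat b,\hat f,\hat{\mathcal A})$. Use $\tau$ as the time variable of the second motion:

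$$
\Gamma_3=\beta(y_3,s),\qquad \Gamma_2=\hat\beta(y_2,\tau(y_3,s)),\qquad \tau^*=\hat\tau(y_2,\tau(y_3,s)).
$$

The chain rule applies almost everywhere. Indeed, the construction has $\tau_s>0$ almost everywhere on $\{0<\tau<1\}$, and both derivatives of $\tau$ vanish almost everywhere on the complement.

The velocity is $(b_2,b_3)=(f\hat b,b)$. The derivative of $\tau^*$ along it is $f\hat f\in[0,\omega^2]$. This derivative vanishes unless $(y_3,s)\in\mathcal A$ and $(y_2,\tau)\in\hat{\mathcal A}$. These two conditions define an open set of density at most $M^{-2}$.

Apply Lemma A.3 to $\tau^*$, with the same $M$ and with $\kappa=\omega^3$. The cost is at most

$$
\omega^2N^{-2}+\omega^4N^{-7/4}M^{-1}+\omega^6M^{-3}+\eta=\omega^2N^{-2}+O(N^{-9/4}).
$$

The diagonal entries of the Jacobian are at most $M$. Since $|\hat\beta_s|\le\omega N^{-7/8}M$, the other entries satisfy

$$
|\partial_3\Gamma_1|\le\omega^2N+\eta,\qquad |\partial_2\Gamma_1|\le\omega N^{7/8}+\eta,\qquad |\partial_3\Gamma_2|\le\omega^2N^{7/8}.
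$$

The slope is thus at most $\omega^2N+O(N^{7/8})$. For $d>3$, leave the remaining coordinates fixed.

In each case, letting $N\to\infty$ and then $\omega\downarrow1$ proves (14).

**Smoothing.** Reparametrize $s$ so that $\Gamma$ is stationary near both endpoints. This changes the cost by a factor arbitrarily close to $1$. Now mollify $\Gamma-y$ in $(y,s)$. Mollification preserves periodicity, the endpoint values, triangularity, the norm bound and the positive lower bound on the diagonal. The velocities stay uniformly bounded and converge almost everywhere, so the costs converge.

Hence (14) holds with smooth shifts that are stationary near the endpoints. Each time slice of such a shift is a diffeomorphism, because it is triangular with diagonal derivatives bounded away from zero.

**From shifts to models.** Divide $[0,1]$ into $n$ equal intervals $I_j$, and let $\sigma_j=\min_{I_j}\sigma$. Choose $a_j>0$ with $\sum_ja_j=a$, and choose nearly optimal smooth shifts $\Gamma^j$ of slope $(B-1)\sigma_j$.

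Divide $I_j$ further into $k$ equal pieces. On each piece, let $s\in[0,1]$ be rescaled time, put $h=a_j/k$, and define

$$
g_t(y)=h\,\Gamma^j(y/h,s)+\text{(the translation accumulated on earlier pieces)}.
$$

This is a smooth path from $\mathrm{id}$ to $\mathrm{id}+a\mathbf e_1$. Its velocity on $I_j$ is $b=na_j\,b^j(y/h,s)$, where $b^j$ is the velocity of $\Gamma^j$.

Set $v_\theta(w,t)=v(w,t)+\sigma_tb(w/\sigma_t,t)$. This field is smooth with bounded spatial derivative, and its flow from time $t$ to time $0$ is $w\mapsto g_t(w/\sigma_t)$. The associated self-consistent model has $S_\theta=\mathrm{id}+a\mathbf e_1$ and $\|J_\theta(w,0,t)\|\le1+(B-1)=B$.

As $k\to\infty$, Gaussian averages of the periodic velocities converge to their cell averages. By (11),

$$
E_d(a,B)\le\sum_{j=1}^n n\,a_j^2\,\big(\max_{I_j}\sigma^2\big)\,c_d\big((B-1)\sigma_j\big).
$$

For $d\ge2$, take $a_j=a/n$. For $d=1$, take $a_j$ proportional to $1/\sigma_j$. Insert (14) and let $n\to\infty$. This gives the three upper bounds, with error terms independent of $a$. ∎

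### A.5 Proofs of Proposition 3.7 and Corollary 3.8

*Proof of Proposition 3.7.* The densities $p_t$ are uniformly bounded, because they are uniformly bi-Lipschitz images of $\gamma$. Their distribution functions satisfy $\partial_tP_t=-p_tv$. Let $\xi_x(t)$ solve $\dot\xi=v_\theta(\xi,t)$ with $\xi_x(0)=x$. Then $P_\theta(x)=P_1(\xi_x(1))$, so

$$
P_\theta(x)-P_0(x)=\int_0^1p_t(\xi_x)\,e_\theta(\xi_x,t)\,dt .
$$

Square this identity, apply Cauchy–Schwarz in $t$, and integrate in $x$. The substitution $w=\xi_x(t)$ has $dx=(1-J_\theta(w,0,t))\,dw\le(B+1)\,dw$, which gives the claim. ∎

*Proof of Corollary 3.8.* Set $a=B\sqrt{\delta/(3(1+\lambda))}$. For large $B$, the uniform upper bound in Theorem 3.6 gives a model in $\mathcal F_B$ with $S_\theta(z)=z+a\mathbf e_1$ and $\mathcal R_{\rm FM}\le3a^2/B^2$. The threshold on $B$ is absolute, since the construction uses at most three coordinates. By (6), $\mathcal R(\theta)\le\delta$.

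The learned posterior is proportional to $\ell_y(x)e^{ax_1}\gamma(dx)$. Its mass on $\{x_1\ge1\}$ is at least $e^{2a}$ times its mass on $\{x_1\le-1\}$, and is therefore at least $(1+\tanh a)/2$. The true posterior gives mass $1/2$ to each of these sets. Every coupling must thus move a mass of at least $(\tanh a)/2$ across a gap of width $2$. Hence $W_2^2(\pi_\theta^y,\pi^y)\ge2\tanh a$. ∎
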